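# Cost differences in a barren plateau are computationally unpredictable

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free optimizers act on comparisons between cost values. In a barren plateau these values differ by exponentially small amounts, so resolving them by sampling takes exponentially many shots. This leaves open whether an optimizer that knows the circuit could make the comparisons by other means. Here we show that it cannot, for randomly initialized circuits with all-to-all Ising layers, unless quantum computers can solve the Learning With Errors problem. Given the complete gate list and polynomially many candidate points, no efficient quantum algorithm selects a point whose expected cost beats a blind guess by an inverse-polynomial fraction of the landscape's own standard deviation. The same holds for predicting a descent direction. The result covers global costs, local costs, and deep circuits with a vanishing fraction of ancillas. For the deep circuits, and for random commuting Ising circuits, we further show that the cost is asymptotically independent of any efficiently computable decision. Every efficient comparison rule is then correct with probability $1/2+o(1)$.

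## 1 Introduction

Variational quantum algorithms train a circuit $V(\boldsymbol\theta)$ by minimizing a cost $C(\boldsymbol\theta)$ [1]. Their best-known obstacle is the barren plateau, in which the landscape flattens exponentially with the number of qubits $n$. Depth [2], global observables [3] and entanglement [4] can each produce one.

Arrasmith, Cerezo, Czarnik, Cincio and Coles [5] asked whether the choice of optimizer can remove this obstacle. They observed that gradient-free methods rest on cost comparisons, and they proved that cost differences are exponentially small. Lower bounds for general training procedures are known in sampling and statistical-query models [6–9]. In all of this work, the optimizer learns about the landscape only through noisy evaluations.

A real optimizer also knows the circuit, and a small quantity need not be hard to compute. For example, $1-\prod_l\cos^2(\theta_l/2)$ has a barren plateau, yet its values are easy to compare. An optimizer might use a tensor network, a learned surrogate, or a quantum algorithm unrelated to running $V(\boldsymbol\theta)$. It would only need to guess the sign of a difference slightly better than chance.

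Existing complexity results do not exclude this. The NP-hardness of training [10, 11] concerns specially constructed instances. Average-case #P-hardness is known at a precision far finer than the fluctuations of the landscape [12, 13]. For random circuit sampling, Ref. [13] reaches additive error $2^{-n-O(n^\delta)}$ for probabilities of size $2^{-n}$. Hardness at the scale of the fluctuations is the subject of conjectures, such as that of Bremner, Montanaro and Shepherd [14], and has been adopted as a cryptographic assumption [15].

In this work we prove hardness at that scale, against quantum algorithms, from Learning With Errors (LWE) [16]. The angles of our circuits are independent and uniform, and nothing is planted in them. To our knowledge, no earlier reduction from a standard assumption reaches this scale for such circuits.

The proof shows that the Fourier weight of the landscape lies on frequencies that are correlated with the random couplings in a checkable way. A predictor would let us sample such a frequency, which we show is as hard as LWE. The sampling step adapts the quantum Goldreich–Levin theorem of Adcock and Cleve [17]. The hardness step uses the lossy matrices of Goldwasser, Kalai, Peikert and Vaikuntanathan [18]. Lattice assumptions have previously been applied to random perceptrons [19] and to parameter estimation in specially designed commuting circuits [20].

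## 2 Theoretical Background

### 2.1 Cost function

Write $R_P(\alpha)=e^{-i\alpha P/2}$. An Ising layer is

$$D_t=\prod_{j<l}R_{Z_jZ_l}(J^t_{jl})\prod_lR_{Z_l}(\varphi^t_l).$$

We call the first $r$ qubits *outer* and the other $n_c=n-r$ the *core*. The core may be empty. The ansatz is

$$V(\boldsymbol\theta)=U_pD_p\cdots U_1D_1,\qquad U_t=u^t_1\otimes\cdots\otimes u^t_r\otimes W_t ,$$

where $u^t_l=R_X(\gamma^t_l)R_Y(\beta^t_l)$. Each $W_t$ is an arbitrary polynomial-size circuit of fixed gates and Pauli rotations on the core. Every rotation has its own angle, and $\boldsymbol\theta$ is uniform on $[0,2\pi)^m$. Throughout, the circuit family is efficiently constructible, $n$ is large, and

$$r\ge n^\eta\ \text{ for a fixed }\eta>0,\qquad 1\le p\le\tfrac1{10}\log_2r .$$

The cost is $C(\boldsymbol\theta)=\langle\boldsymbol+|V^\dagger OV|\boldsymbol+\rangle$, with $|\boldsymbol+\rangle=|+\rangle^{\otimes n}$. We consider three models of this form.

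- **Global model.** $O=\mathbb 1-|\boldsymbol0\rangle\langle\boldsymbol0|$, with any core.
- **Local model.** $O=\mathbb 1-\frac1n\sum_l|0\rangle\langle0|_l$, the observable used in [5], with an empty core and $p\ge2$. This is a hardware-efficient ansatz with all-to-all connectivity.
- **Deep model.** $O=\mathbb 1-\frac1{n_c}\sum_{l>r}|0\rangle\langle0|_l$, with $p=1$, $r=o(n)$, and $W_1$ deep. The outer qubits serve as ancillas.

Here *deep* means that each fixed-order moment operator of $W_1$ is within $2^{-\omega(n)}$ of its Haar value. Random brickwork circuits of sufficient polynomial depth have this property [21].

We also consider the **IQP model** (instantaneous quantum polynomial time), in which $r=n$, $p=1$ and $C=1-|\langle\boldsymbol+|D_1|\boldsymbol+\rangle|^2$. It is the Ising ensemble of [14] with continuous angles.

### 2.2 Optimizers

An *efficient algorithm* is any polynomial-time quantum algorithm. It receives the gate list and may read polynomially many bits of every angle. We write $\mathrm{negl}(n)$ for a function that decays faster than every inverse polynomial.

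A *candidate list* consists of points $\boldsymbol\theta_i=\boldsymbol\theta+\boldsymbol\delta_i$, for $i=1,\dots,M$, with $M\le\mathrm{poly}(n)$. The displacements are sampled efficiently and independently of $\boldsymbol\theta$, and the algorithm sees them. This includes an initial simplex, a line-search grid, and a random population. It also includes both settings of [5]: two points at a prescribed displacement, and two independent points.

### 2.3 Barren plateaus

Let $\bar C$ and $\sigma^2$ be the mean and variance of the cost. Put $\sigma_0=2^{-n}\|O-\bar C\,\mathbb 1\|_2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Lemma 1.** *There is a constant $c>0$ such that, in the global, local and deep models,*

$$c\,4^{-p}\sigma_0\le\mathbb E|C-\bar C|\le\sigma\le\sigma_0\le2^{-n/2}.$$

As a function of one angle, $C$ is a constant plus a sinusoid. Each partial derivative therefore has mean zero and variance at most $\sigma^2$, so these models have barren plateaus as defined in [5].

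Since $4^{-p}\ge n^{-1/5}$, the lower bound shows that exact comparisons would be useful at the scale $\sigma$. For independent points, Jensen's inequality gives

$$\bar C-\mathbb E\min\{C(\boldsymbol\theta_A),C(\boldsymbol\theta_B)\}=\tfrac12\mathbb E|\Delta C|\ge\tfrac c2\,4^{-p}\sigma ,\tag{1}$$

where $\Delta C=C(\boldsymbol\theta_B)-C(\boldsymbol\theta_A)$.

### 2.4 Learning With Errors

Let $\lambda=\lceil r^{1/4}\rceil$, and let $q$ be the least prime exceeding $n^3$.

**Assumption (LWE).** *Let $B\in\mathbb Z_q^{n\times\lambda}$ and $x\in\mathbb Z_q^\lambda$ be uniform. Let the entries of $e$ be independent centered Gaussians of variance $\lambda$, rounded to integers. No efficient algorithm distinguishes $(B,Bx+e)$ from uniform with non-negligible advantage.*

This is standard LWE with polynomial modulus. For prime $q=\mathrm{poly}(\lambda)$ and noise of standard deviation above $2\sqrt{\lambda/2\pi}$, Regev [16] gave a quantum reduction to this problem from approximating the shortest-vector length of *worst-case* $\lambda$-dimensional lattices within a polynomial factor.

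## 3 Main Results

We first state the results and explain their mechanism, and then discuss what they imply for optimizers. All proofs are in the Appendix.

### 3.1 Unpredictable cost differences

**Theorem 1.** *Assume LWE, and consider the global, local or deep model. If an efficient algorithm selects an index $i$ from a candidate list, then*

$$\big|\mathbb E\,C(\boldsymbol\theta_i)-\bar C\big|\le\mathrm{negl}(n)\,\sigma .$$

The bound is relative to $\sigma$, so it cannot follow from concentration alone. By Eq. (1), a single exact comparison gains superpolynomially more.

**Corollary 1.** *Under the same hypotheses, let $g\in\{\pm1\}$ be an efficient guess for the sign of $\Delta C$ at two independent points. Then*

$$\frac{\mathbb E\big[\,|\Delta C|\;\mathbf 1\{g=\operatorname{sign}\Delta C\}\big]}{\mathbb E|\Delta C|}=\frac12\pm\mathrm{negl}(n).$$

*Moreover, every direction $\boldsymbol v\in[-1,1]^m$ computed efficiently from $\boldsymbol\theta$ satisfies*

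$$|\mathbb E[\boldsymbol v\cdot\nabla C]|\le\mathrm{negl}(n)\;\mathbb E\|\nabla C\|_1 .$$

Corollary 1 weights each comparison by what is at stake in it. In two models we can remove the weighting. Define the normalized cost $Y=(\bar C-C)/\sigma_0$ in the deep model and $Y=2^n(1-C)$ in the IQP model.

**Theorem 2.** *In the deep and IQP models, $Y$ converges in law to a standard Gaussian and a standard exponential variable, respectively. Assume LWE. Let $g\in[-1,1]$ be the output of an efficient algorithm given independent points $\boldsymbol\theta_A,\boldsymbol\theta_B$. For every bounded, almost everywhere continuous $h:\mathbb R^2\to\mathbb R$,*

$$\mathbb E[g\,h(Y_A,Y_B)]-\mathbb E[g]\;\mathbb E[h(Y_A,Y_B)]\longrightarrow0 .$$

*In particular, every efficient algorithm identifies the point of lower cost with probability $1/2+o(1)$.*

**Corollary 2.** *Assume LWE and fix $\kappa>1$. An efficient algorithm estimates the output probability $|\langle\boldsymbol+|D_1|\boldsymbol+\rangle|^2$ within a factor $\kappa$ with probability at most*

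$$\max_{x>0}\big(e^{-x/\kappa}-e^{-\kappa x}\big)+o(1).$$

This bound is optimal, because a guess that ignores the circuit attains it. For $\kappa=2$ it is about $0.47$.

### 3.2 Hard frequencies

Regard each $J^t$ as a symmetric matrix. Fill its diagonal with additional independent uniform angles, which do not enter the circuit. For an integer array $k=(k^1,\dots,k^p)\in\mathbb Z^{pn}$, define

$$b(k)=\frac1r\sum_{l=1}^r\cos\Big(2\sum_{t=1}^p(J^tk^t)_l\Big),\qquad\mathcal I=\big[r^{-1/4},\tfrac34\big].$$

A nonzero $k$ chosen without looking at $J$ typically has $b(k)=O(r^{-1/2})$, while $b(0)=1$. Both values lie outside $\mathcal I$.

Let $\omega$ denote efficiently samplable data independent of $(J,\varphi)$, including the remaining angles. For a real function $F(J,\varphi,\omega)=\sum_k\widehat F(k)e^{-ik\cdot\varphi}$, put

$$\|F\|^2=\mathbb EF^2,\qquad\mathrm{leak}(F)^2=\mathbb E\sum_{k:\,b(k)\notin\mathcal I}|\widehat F(k)|^2 .$$

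**Proposition 1.** *Assume LWE and fix $\ell$. Let $g\in[-1,1]$ be the output of an efficient algorithm given $(J,\varphi,\omega)$. For every $F$ whose frequencies lie in $\{-\ell,\dots,\ell\}^{pn}$,*

$$|\mathbb E[gF]|\le\mathrm{negl}(n)\,\|F\|+\mathrm{leak}(F).$$

**Proposition 2.** *In the global, local and deep models, $\mathrm{leak}(C-\bar C)\le\mathrm{negl}(n)\,\sigma_0$.*

Thus efficient functions have almost no Fourier weight on frequencies with $b(k)\in\mathcal I$, whereas the centered cost has almost all of its weight there. Proposition 2 is unconditional.

### 3.3 Implications for gradient-free optimizers

Nelder–Mead begins by ranking a simplex, Powell's method by searching along a line, and COBYLA by fitting a slope. Theorem 1 and Corollary 1 show that, at a random initialization, no efficient substitute for these operations has a useful correlation with the landscape. The gradient bound treats gradient-based methods on the same footing. Since the algorithm is arbitrary, the conclusion covers classical simulators, efficiently trained surrogates, and coherent use of the circuit and its inverse.

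The results concern decisions made on the plateau. They do not say that the minimum is hard to locate by other means. In the local model, for instance, one can write down a minimizer with all couplings set to zero.

## 4 Discussion

Ref. [5] argued that barren plateaus defeat gradient-free methods because their comparisons need exponential precision. For the circuits studied here, and assuming LWE, the comparisons themselves are intractable by any method. Some assumption is needed, since a #P oracle computes the costs. Some restriction on the circuit is also needed, as the product landscape in the Introduction shows.

Our results are asymptotic, and the proofs need an all-to-all layer and $n^\eta$ qubits that undergo at most logarithmically many non-diagonal gates. They do not cover circuits with only geometrically local random gates, including the benchmark simulated in [5]. Corollary 2 gives evidence for the conjecture of [14] but does not prove it, and it does not imply hardness of sampling, because LWE is easy given an NP oracle. Extending unpredictability to geometrically local circuits is the main question left open.

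# Appendix

## A Proof of Proposition 1

By randomized rounding, we may assume that the algorithm outputs $\pm1$. Write $g(\varphi)$ for its mean output at fixed $J$ and $\omega$.

**Sampling a frequency.** Purify the algorithm, so that $g(\varphi)=\langle0|\mathcal A_\varphi^\dagger Z\mathcal A_\varphi|0\rangle$ for an efficient unitary $\mathcal A_\varphi$. Let $L=2\ell+1$ and identify $\mathbb Z_L$ with $\{-\ell,\dots,\ell\}$. Given $J$, sample $\varphi$ and $\omega$, and prepare

$$L^{-pn/2}\sum_{a\in\mathbb Z_L^{pn}}|a\rangle\;\mathcal A_{\varphi_a}^\dagger Z\mathcal A_{\varphi_a}|0\rangle,\qquad\varphi_a=\varphi+2\pi a/L .$$

Fourier transform the first register and measure both. The outcome $(k,0)$ has probability $|\tilde g(k)|^2$, where

$$\tilde g(k)=\mathbb E_a\big[g(\varphi_a)e^{2\pi ik\cdot a/L}\big].$$

This efficient procedure therefore finds a $k$ with $b(k)\in\mathcal I$ with probability at least

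$$\epsilon=\mathbb E\sum_{k:\,b(k)\in\mathcal I}|\tilde g(k)|^2 .$$

Each $\varphi_a$ is uniform, so

$$\mathbb E[gF]=\mathbb E\,\mathbb E_a[g(\varphi_a)F(\varphi_a)]=\mathbb E\sum_k\overline{\tilde g(k)}\,\widehat F(k)e^{-ik\cdot\varphi}.$$

Split the sum according to whether $b(k)\in\mathcal I$. Cauchy–Schwarz and $\sum_k|\tilde g(k)|^2\le1$ give

$$|\mathbb E[gF]|\le\sqrt\epsilon\,\|F\|+\mathrm{leak}(F).$$

It remains to show that $\epsilon$ is negligible.

**Embedding LWE.** By a hybrid argument over $pn$ columns, uniform matrices $P^1,\dots,P^p\in\mathbb Z_q^{n\times n}$ are computationally indistinguishable from

$$P^t=BS^t+N^t .\tag{2}$$

Here $B$ and $S^t\in\mathbb Z_q^{\lambda\times n}$ are uniform, and $N^t$ consists of independent LWE errors. Given matrices of either kind, set

$$J^t=\frac{2\pi}q\big(P^t+(P^t)^{\mathsf T}+\Xi^t\big)\bmod2\pi ,$$

where $\Xi^t$ is symmetric with independent uniform entries in $[0,1)$. Since $q$ is odd, uniform $P^t$ give exactly uniform symmetric $J^t$, diagonal included.

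**No admissible frequency exists in case (2).** For any $k\in\{-\ell,\dots,\ell\}^{pn}$,

$$\sum_t\big(BS^t+(S^t)^{\mathsf T}B^{\mathsf T}\big)k^t=\Gamma y,$$

where

$$\Gamma=\big[B,(S^1)^{\mathsf T},\dots,(S^p)^{\mathsf T}\big],\qquad y=\Big(\sum_tS^tk^t,\;B^{\mathsf T}k^1,\dots,B^{\mathsf T}k^p\Big).$$

The matrix $\Gamma$ is uniform in $\mathbb Z_q^{n\times(p+1)\lambda}$. Except with negligible probability, all entries of the $N^t$ have magnitude at most $\sqrt n$. Then $N^t$ and $\Xi^t$ change each cosine argument in $b(k)$ by at most $(4\pi/q)\,\ell pn(2\sqrt n+1)\le1/n$. Hence, simultaneously for all $k$,

$$\Big|b(k)-\frac1r\sum_{l\le r}\cos\frac{4\pi(\Gamma y)_l}q\Big|\le\frac1n .$$

If $y=0$, then $b(k)\ge1-1/n$. For each fixed $y\neq0$, the cosines are independent with mean zero. By Hoeffding's inequality and a union bound, their average exceeds $r^{-1/4}/2$ for some $y\ne0$ with probability at most

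$$q^{(p+1)\lambda}e^{-\sqrt r/8}=\exp\big(O(r^{1/4}\log^2r)-\sqrt r/8\big)=\mathrm{negl}(n).$$

Outside these events, no $k$ has $b(k)$ within $2/n$ of $\mathcal I$.

**The distinguisher.** Construct $J$, sample $k$, and compute $b(k)$ to accuracy $1/n$. Accept if the result is within $1/n$ of $\mathcal I$. The acceptance probability is at least $\epsilon$ for uniform matrices and is negligible in case (2).

The algorithm reads only polynomially many bits of each angle. Carrying $O(n)$ extra bits reproduces its inputs except with exponentially small probability, and the Fourier transforms can be implemented to the same accuracy. LWE therefore implies that $\epsilon$ is negligible. ∎

## B Proof of Proposition 2

Call each outer qubit a *block*, and let the core be one more block. Consider

$$f=\langle\boldsymbol+|V^\dagger PV|\boldsymbol+\rangle,\qquad P=\bigotimes_KP_K ,$$

where $P$ is $|\boldsymbol0\rangle\langle\boldsymbol0|$ or a single $Z_l$. We prove that

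$$\mathrm{leak}(f-\mathbb Ef)^2\le2^{p+1}e^{-r^{3/5}/8}\;4^{-n}\|P\|_2^2 .\tag{3}$$

This suffices. The leak is a seminorm, and $C-\bar C$ is a combination of such centered functions with coefficients of total magnitude at most one. In each model, $2^{-n}\|P\|_2\le2\sqrt n\,\sigma_0$.

**Fourier coefficients.** Label basis states by spins. Insert $z^t\in\{\pm1\}^n$ in the ket and $z'^t$ in the bra at each Ising layer. Put $k=(z-z')/2$ and $s=(z+z')/2$. Since $s^t_lk^t_l=0$, the phase contributed by layer $t$ is

$$\exp\big(-i[\varphi^t\cdot k^t+s^t\cdot J^tk^t]\big),\tag{4}$$

whatever the diagonal of $J^t$. The remaining weight is the product over blocks of

$$M_K(z,z')=2^{-|K|}\langle z'^p|U_{p,K}^\dagger P_KU_{p,K}|z^p\rangle\prod_{t<p}\langle z^{t+1}|U_{t,K}|z^t\rangle\,\overline{\langle z'^{t+1}|U_{t,K}|z'^t\rangle},$$

where the spins are restricted to $K$. With $h^t=J^tk^t$, we obtain

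$$\widehat f(k)=\prod_KG_K(k_K,h_K),\qquad G_K(\kappa,h)=\sum_{z-z'=2\kappa}M_K(z,z')\,e^{-ih\cdot(z+z')/2}.$$

**Reduction to a product measure.** Let $\mathcal T=\{t:k^t\neq0\}$. Averaging over $\varphi^1$ makes the state maximally mixed, so the terms with $k^1=0$ contribute only the constant $\mathbb Ef$. We may thus fix a set $\mathcal T$ containing $1$.

For $t\in\mathcal T$, the vector $h^t$ is uniform modulo $2\pi$. Indeed, if $k^t_j=\pm1$, the entries $J^t_{lj}$ randomize $h^t_l$ for $l\ne j$, and $J^t_{jj}$ randomizes $h^t_j$. Different layers are independent, and $h^t=0$ for $t\notin\mathcal T$.

Define a measure $\nu_K$ with density $|G_K(\kappa,h)|^2$. Its reference measure counts the $\kappa$ supported on the layers $\mathcal T$, and is uniform over $(h^t)_{t\in\mathcal T}$ and over the angles of the $U_{t,K}$. Dropping the requirement that each $k^t$, $t\in\mathcal T$, be nonzero only adds nonnegative terms. The contribution of $\mathcal T$ to the left side of (3) is therefore at most

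$$\Big(\bigotimes_K\nu_K\Big)\Big\{\frac1r\sum_{l\le r}\cos\Big(2\sum_{t\in\mathcal T}h^t_l\Big)\notin\mathcal I\Big\}.\tag{5}$$

**Total mass.** Let $\widetilde M_K$ be $M_K$ summed over $z^t=z'^t$ for $t\notin\mathcal T$. By orthogonality in $h$, the mass of $\nu_K$ is $|\nu_K|=\mathbb E\sum|\widetilde M_K|^2$, summed over the remaining spins.

Read $\widetilde M_K$ backward from $P_K$. Each layer conjugates by a unitary, and then keeps either one matrix entry ($t\in\mathcal T$) or the diagonal ($t\notin\mathcal T$). After summing over the choice of entry, neither step increases the squared Hilbert–Schmidt norm. At $t=1$ the kept entry is multiplied by $2^{-|K|}$. Hence

$$|\nu_K|\le4^{-|K|}\|P_K\|_2^2 .\tag{6}$$

**Mean of one cosine.** Fix an outer qubit $l$. If $\kappa^t\ne0$, then $G_l$ does not depend on $h^t$, so the cosine integrates to zero. For $\kappa=0$ we have

$$G_l=\sum_{s\in\{\pm1\}^{\mathcal T}}w(s)e^{-ih\cdot s},\qquad w(s)=\widetilde M_l(s,s)\in\mathbb R .$$

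Write $w_\pm$ for the values of $w$ on the two constant strings. Orthogonality gives

$$\int\cos\Big(2\sum_{t\in\mathcal T}h^t\Big)d\nu_l=\mathbb E[w_+w_-].$$

Since $|\nu_l|\ge\mathbb E[w_+^2+w_-^2]$, the normalized mean has magnitude at most $1/2$.

All but at most one outer qubit have $P_l=\mathbb 1$ or $|0\rangle\langle0|$. For these, every term of $w_\pm$ is nonnegative, so keeping only the constant spin path gives a lower bound. Put $\chi=\cos\beta\cos\gamma$, so that $\mathbb E\chi=0$ and $\mathbb E\chi^2=1/4$. Both diagonal entries of $u$ have squared modulus $(1+\chi)/2$. Each layer $t<p$ therefore contributes $\mathbb E(1+\chi)^2/4=5/16$ to this bound on $\mathbb E[w_+w_-]$. The input contributes $1/4$. The last layer contributes $1$ for $P_l=\mathbb 1$, and $\mathbb E(1-\chi^2)/4=3/16$ for the projector. Dividing by (6), the normalized mean is at least

$$\tfrac3{16}\big(\tfrac5{16}\big)^{p-1}\ge\tfrac34\,4^{-p}\ge\tfrac34\,r^{-1/5}.$$

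**Concentration.** Under the normalized product measure, the cosines in (5) are independent. Their average has mean between $\frac34r^{-1/5}-2/r$ and $\frac12$. For large $r$, this mean lies inside $\mathcal I$, at least $r^{-1/5}/2$ from either endpoint. Hoeffding's inequality bounds the probability of leaving $\mathcal I$ by $2e^{-r^{3/5}/8}$. Multiplying by the masses (6) and summing over $\mathcal T$ proves (3). ∎

## C Proof of Lemma 1

### C.1 Moments of one Ising layer

Let $|\psi\rangle=D_1|\boldsymbol+\rangle$. Low moments of such states were studied in [22]; we derive the facts we need.

For $z\ne z'$, the phases (4) are distinct nontrivial characters of the angles. The dependence on $\varphi$ determines $k\neq0$, and the dependence on $J$ then determines $s$. Thus, for any operator $A$,

$$\mathbb E\langle\psi|A|\psi\rangle=2^{-n}\operatorname{Tr}A,\qquad\operatorname{Var}\langle\psi|A|\psi\rangle=4^{-n}\sum_{z\ne z'}|A_{zz'}|^2 .\tag{7}$$

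Conditioning on the later gates gives $\sigma\le\sigma_0$. The bound $\sigma_0\le2^{-n/2}$ holds because $O-\bar C\,\mathbb 1$ has operator norm at most one.

For $\tau$ copies, let $x_l,y_l\in\{\pm1\}^\tau$ list the ket and bra spins of qubit $l$. Let $\mathbf e$ be the all-ones vector. An entry of $|\psi\rangle\langle\psi|^{\otimes\tau}$ survives averaging exactly when

$$x_j\cdot x_l=y_j\cdot y_l\quad\text{and}\quad x_l\cdot\mathbf e=y_l\cdot\mathbf e\qquad\text{for all }j,l .\tag{8}$$

Equivalently, some orthogonal matrix $R$ fixes $\mathbf e$ and satisfies $Rx_l=y_l$ for all $l$. Let $\Lambda_R$ be the set of pairs $(x,Rx)$ with both members in $\{\pm1\}^\tau$. There are finitely many such sets, so inclusion–exclusion gives

$$\mathbb E\,|\psi\rangle\langle\psi|^{\otimes\tau}=2^{-\tau n}\sum_\Lambda c_\Lambda T_\Lambda^{\otimes n},\qquad T_\Lambda=\sum_{(x,y)\in\Lambda}|x\rangle\langle y| .\tag{9}$$

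Here $\Lambda$ ranges over intersections of the $\Lambda_R$, and the $c_\Lambda$ do not depend on $n$. Each $\Lambda$ is the graph of a partial bijection, so $T_\Lambda$ has operator norm at most one.

**Claim.** *For $\tau=4$, either $|\Lambda|\le8$ or $T_\Lambda$ is a permutation of the four copies.*

Suppose $|\Lambda_R|>8$. Only eight vertices have an even number of minus signs, and the domain is closed under negation. It therefore contains a vertex $x$ with one minus sign, and a further vertex $x'\notin\{\pm\mathbf e,\pm x\}$. The vectors $\mathbf e,x,x'$ are linearly independent. Among the three coordinates where $x=1$, two have the same value of $x'$. So these vectors span the hyperplane on which those two coordinates agree.

The inner products of $\mathbf e,x,x'$ determine how often each sign pattern occurs in the pair $(x,x')$. Hence some coordinate permutation $\pi$ agrees with $R$ on all three vectors. Then $\pi^{-1}R$ fixes the hyperplane pointwise, so it is the identity or a transposition, and $R$ is a permutation. Two distinct permutations agree on at most eight vertices, which proves the claim.

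We will also use the following consequence of Hölder's inequality:

$$\mathbb E|F|\ge(\mathbb E|F|^2)^{3/2}/(\mathbb E|F|^4)^{1/2}.\tag{10}$$

### C.2 Global model

Write $X=2^n(1-C)=2^n|\langle v|\psi\rangle|^2$, where $v$ is a unit vector determined by the later gates. By (9), $\mathbb EX^4=O(1)$. By (7), $\mathbb EX=1$ and

$$\mathbb E(X-1)^2=\mathbb E\Big[1-\sum_z|v_z|^4\Big]\ge\tfrac12\,\mathbb E\big[1-\langle v|Z_1|v\rangle^2\big].$$

We have $v=U_1^\dagger v'$, with $v'$ independent of $U_1$. The Bloch vector of $uZu^\dagger$ is $(\sin\beta,-\cos\beta\sin\gamma,\cos\beta\cos\gamma)$, whose second-moment matrix is $\operatorname{diag}(\frac12,\frac14,\frac14)$. Hence $\mathbb E\langle v|Z_1|v\rangle^2\le1/2$ and $\mathbb E(X-1)^2\ge1/4$. Eq. (10) gives $\mathbb E|C-\bar C|=\Omega(2^{-n})=\Omega(\sigma_0)$.

### C.3 Local model

Here $C-\bar C=-\frac1{2n}\sum_l\langle Z_l\rangle$ and $\sigma_0=2^{-n/2}/(2\sqrt n)$. Adding $\pi$ to $\gamma^p_l$ reverses the sign of $\langle Z_l\rangle$ alone. Khintchine's inequality, Jensen's inequality and the symmetry among qubits give

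$$\mathbb E\Big|\sum_l\langle Z_l\rangle\Big|\ge\sqrt{n/2}\;\mathbb E|\langle Z_1\rangle| .$$

It suffices to prove $\mathbb E|\langle Z_1\rangle|=\Omega(4^{-p}2^{-n/2})$.

Write $u^\dagger Zu=\chi Z+\zeta|0\rangle\langle1|+\bar\zeta|1\rangle\langle0|$, with $|\zeta|^2=1-\chi^2$. Average $\langle Z_1\rangle$ over $\varphi^t_1$ for all $t\ge3$, and then extract the coefficient of $e^{i\varphi^2_1}$. Neither operation increases the $L^1$ norm. The result is $\big(\prod_{t\ge3}\chi^t_1\big)\,\zeta^2_1\,F$, where superscripts label layers and

$$F=\langle\psi|\textstyle\bigotimes_lA_l|\psi\rangle,\qquad A_1=(u^1_1)^\dagger|0\rangle\langle1|u^1_1,\qquad A_l=(u^1_l)^\dagger e^{iJ^2_{1l}Z}u^1_l\quad(l>1).$$

These factors are independent, with $\mathbb E|\chi|=4/\pi^2>1/4$ and $\mathbb E|\zeta|\ge3/4$. It remains to show $\mathbb E|F|=\Omega(2^{-n/2})$.

The matrix $A_1$ is traceless and has unit Hilbert–Schmidt norm. Its diagonal part has squared norm $|\operatorname{Tr}(A_1Z)|^2/2\le1/2$. The other $A_l$ are unitary, so (7) gives $\mathbb E|F|^2\ge2^{-n}/4$.

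The $A_l$ are independent of one another and of $\psi$. By (9),

$$\mathbb E|F|^4=16^{-n}\sum_\Lambda c_\Lambda\prod_l\mathbb E\operatorname{Tr}\big[(A_l\otimes A_l\otimes A_l^\dagger\otimes A_l^\dagger)T_\Lambda\big].$$

The claim leaves three cases.

- If $T_\Lambda$ is a permutation with a fixed point, the factor $l=1$ vanishes.
- If it is any other permutation, it has at most two cycles. Every factor then has magnitude at most $4$.
- If $|\Lambda|\le8$, each factor is a sum of at most eight products of four entries. For $l>1$, the off-diagonal entries have squared modulus $\mu=\sin^2(J^2_{1l})(1-\chi^2)$, and the diagonal entries have squared modulus $1-\mu$. Direct integration gives $\mathbb E\mu=3/8$, $\mathbb E\mu^2=123/512$ and $\mathbb E(1-\mu)^2=251/512$. By Hölder's inequality, each product has mean modulus below $1/2$. The factor thus has magnitude at most $4$, and the factor $l=1$ has magnitude at most $8$.

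Hence $\mathbb E|F|^4=O(4^{-n})$, and (10) gives the required bound.

### C.4 Deep model

By Lemma 2 below, whose proof does not use Lemma 1, $(\bar C-C)/\sigma_0$ converges in all moments to a standard Gaussian. Therefore $\mathbb E|C-\bar C|/\sigma_0\to\sqrt{2/\pi}$. ∎

## D Proof of Theorem 1 and Corollary 1

Choose $j\in\{1,\dots,M\}$ uniformly, and let $g$ indicate that the algorithm selects $j$. Then

$$\mathbb E\,C(\boldsymbol\theta_i)-\bar C=M\;\mathbb E\big[g\,(C(\boldsymbol\theta_j)-\bar C)\big].$$

The point $\boldsymbol\theta_j$ is uniform and is independent of $j$ and the displacements. Include these in $\omega$. The whole list can be reconstructed from $\boldsymbol\theta_j$ and $\omega$, so Proposition 1 applies with $F=C-\bar C$ and $\ell=1$. With Proposition 2, it bounds the right side by $\mathrm{negl}(n)\,\sigma_0$. Lemma 1 gives $\sigma_0=O(n^{1/5})\,\sigma$, which proves Theorem 1.

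Given a sign guess $g$, select $A$ if $g=1$ and $B$ otherwise. The selected cost has mean $\bar C-\frac12\mathbb E[g\Delta C]$, so $|\mathbb E[g\Delta C]|\le\mathrm{negl}(n)\,\sigma$. The numerator in Corollary 1 equals $\frac12(\mathbb E|\Delta C|+\mathbb E[g\Delta C])$. Its first statement now follows from (1).

For the second, choose a coordinate $\mu$ uniformly and take the candidates $\boldsymbol\theta\mp\frac\pi2\boldsymbol e_\mu$. Then $\Delta C=2\partial_\mu C$. Taking $g=\pm1$ with mean $v_\mu$ gives $|\mathbb E[\boldsymbol v\cdot\nabla C]|\le m\,\mathrm{negl}(n)\,\sigma$. Finally, average out the coordinates one at a time. A unit-frequency sinusoid and its derivative have the same $L^1$ norm, so

$$\mathbb E|C-\bar C|\le\sum_\mu\mathbb E\big|C-\mathbb E_{\theta_\mu}C\big|=\mathbb E\|\nabla C\|_1 .$$

Lemma 1 completes the proof. ∎

## E Proof of Theorem 2 and Corollary 2

Both models have $p=1$, so we drop the layer index. Let $J_i$ be column $i$ of $J$.

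**Lemma 2.** *Fix $j\in\{0,1,2\}$ and signs $\varepsilon_1,\dots,\varepsilon_j$. Let $Y'$ be $Y$ evaluated at $\varphi+2\sum_{i\le j}\varepsilon_iJ_i$. All joint moments of $(Y,Y')$ converge as follows.*

*(a) In the deep model, the limit is a pair of standard Gaussians with correlation $2^{-j}$.*

*(b) In the IQP model, the limit is $(|G|^2,|G'|^2)$, where $G,G'$ are jointly circular standard complex Gaussians with $|\mathbb E\,G\overline{G'}|=2^{-j}$.*

*Proof of (a).* Let $d=2^{n_c}$. After the Ising layer, the core is in the state

$$\rho=2^{-r}\sum_{w\in\{\pm1\}^r}|\psi_w\rangle\langle\psi_w| ,$$

where $\psi_w$ is the Ising state of the core with fields $\varphi_l+\sum_{i\le r}J_{il}w_i$. This formula defines $\psi_w$ for every vector $w$ of odd integers. The shift replaces $w_i$ by $w_i+2\varepsilon_i$ for $i\le j$, and gives a state $\rho'$. The two index sets share a fraction $2^{-j}$ of their elements. For $w\ne v$,

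$$|\langle\psi_w|\psi_v\rangle|^2=\prod_{l>r}\cos^2\Big(\tfrac12\sum_{i\le r}J_{il}(w_i-v_i)\Big).$$

This has mean $1/d$, and hence $L^\tau$ norm at most $d^{-1/\tau}$. Put $\Delta=2^{r/2}(\rho-\mathbb 1/d)$ and define $\Delta'$ likewise. Since $r=o(n)$,

$$\big\|\operatorname{Tr}(\Delta\Delta')-2^{-j}\big\|_{L^\tau}\le2^r\big(d^{-1/\tau}+d^{-1}\big)\to0$$

for each fixed $\tau$. Similarly, $\operatorname{Tr}\Delta^2$ and $\operatorname{Tr}\Delta'^2$ tend to $1$ in every $L^\tau$.

We have $Y=\operatorname{Tr}(W^\dagger AW\Delta)$ with $A=\sqrt{d/n_c}\sum_{l>r}Z_l$. The rest is a Gaussian-moment calculation of the kind used in [24]. For Haar-random $W$ and fixed $\tau$, the Weingarten formula [23] states that

$$\mathbb E_W\prod_{a=1}^\tau\operatorname{Tr}(W^\dagger AW\Delta_a)=d^{-\tau}\sum_{\pi,\pi'\in S_\tau}\big(\delta_{\pi\pi'}+O(1/d)\big)\operatorname{Tr}_\pi(A)\operatorname{Tr}_{\pi'}(\Delta_1,\dots,\Delta_\tau),$$

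where $\operatorname{Tr}_\pi$ is the product of traces along the cycles of $\pi$. Replacing Haar measure by a deep circuit changes the left side by $2^{O(n)-\omega(n)}$.

The matrix $A$ is traceless, with $\|A\|_2=d$ and operator norm $o(d)$. So $d^{-\tau}\operatorname{Tr}_\pi(A)$ equals $1$ if $\pi$ is a pairing and is $o(1)$ otherwise. The $\Delta_a\in\{\Delta,\Delta'\}$ are traceless, so $|\operatorname{Tr}_{\pi'}|\le\prod_a\|\Delta_a\|_2$. Only the pairings $\pi=\pi'$ survive. Averaging over $J$ and $\varphi$ gives Wick's formula with the stated covariance.

*Proof of (b).* For a vector $w$ of $j$ odd integers, define

$$\xi_w=2^{-(n-j)/2}\sum_{z_{j+1},\dots,z_n}\exp\Big(-\frac i2\Big[\sum_{j<l<l'}J_{ll'}z_lz_{l'}+\sum_{l>j}\Big(\varphi_l+\sum_{a\le j}J_{al}w_a\Big)z_l\Big]\Big).$$

Separating the first $j$ spins gives

$$Y=\Big|2^{-j/2}\sum_{w\in\{\pm1\}^j}e^{i\alpha_w}\xi_w\Big|^2,\qquad Y'=\Big|2^{-j/2}\sum_{w\in\{\pm1\}^j}e^{i\alpha'_w}\xi_{w+2\varepsilon}\Big|^2 .$$

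The phases $\alpha,\alpha'$ depend only on angles whose indices are all at most $j$, so they are independent of the $\xi_w$. The two sums have exactly one $\xi$ in common. It therefore suffices to show that the moments

$$\mathbb E\big[\xi_{w^1}\cdots\xi_{w^\tau}\,\overline{\xi_{v^1}\cdots\xi_{v^\tau}}\big]$$

converge to those of independent standard complex Gaussians.

Such a moment equals $2^{-\tau(n-j)}$ times the number of tuples $(x_l,y_l)_{l>j}$ that satisfy (8) and also

$$\sum_{a=1}^\tau(x_l)_a\,w^a=\sum_{a=1}^\tau(y_l)_a\,v^a\qquad\text{for every }l>j .\tag{11}$$

These tuples form a finite union of sets $(\Lambda'_R)^{n-j}$, where $\Lambda'_R\subseteq\Lambda_R$ is cut out by (11). Sets with $|\Lambda'_R|<2^\tau$ contribute $o(1)$, as do intersections of distinct sets. If $|\Lambda'_R|=2^\tau$, then $R$ is a symmetry of the cube that fixes $\mathbf e$, so it is a coordinate permutation. Condition (11) holds on all of its graph exactly when it carries $(w^a)$ to $(v^a)$. The limit is the number of such permutations, which is Wick's formula. ∎

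**Proof of Theorem 2.** Let $Q_\ell$ be the orthonormal polynomials of the limiting law. They are the Hermite polynomials in the deep model and the Laguerre polynomials in the IQP model. Set $\varrho=1/2$ and $\varrho=1/4$, respectively.

For real Gaussians with correlation $\varkappa$, Mehler's formula gives $\mathbb E[Q_\ell(G)Q_\ell(G')]=\varkappa^\ell$. For complex Gaussians, the Hille–Hardy formula gives $\mathbb E[Q_\ell(|G|^2)Q_\ell(|G'|^2)]=|\varkappa|^{2\ell}$. Lemma 2 thus implies

$$\mathbb E[Q_\ell(Y)Q_\ell(Y')]\to\varrho^{\ell j}.$$

Let $F=Q_\ell(Y)$, whose frequencies lie in $\{-\ell,\dots,\ell\}^n$. Take independent uniform indices $l_i\le r$ and signs $\varepsilon_i$. Parseval's identity gives

$$\mathbb E\sum_k|\widehat F(k)|^2\,b(k)^j=\mathbb E\Big[F(\varphi)\,F\Big(\varphi+2\sum_{i\le j}\varepsilon_iJ_{l_i}\Big)\Big].$$

For $j\le2$, repeated indices contribute $O(1/r)$. Distinct indices may be relabeled as $1,\dots,j$. The right side therefore tends to $\varrho^{\ell j}$, and consequently

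$$\mathbb E\sum_k|\widehat F(k)|^2\big(b(k)-\varrho^\ell\big)^2\to0 .$$

For fixed $\ell\ge1$, the point $\varrho^\ell$ eventually lies in $\mathcal I$, at a distance from its endpoints that is bounded below. Hence $\mathrm{leak}(Q_\ell(Y))\to0$.

Now take $F=Q_\ell(Y_A)Q_{\ell'}(Y_B)$ with, say, $\ell\ge1$, and include $\boldsymbol\theta_B$ in $\omega$. Its norm is bounded, and its leak is $\mathrm{leak}(Q_\ell(Y))\,\|Q_{\ell'}(Y)\|\to0$. Proposition 1 yields

$$\mathbb E[g\,Q_\ell(Y_A)Q_{\ell'}(Y_B)]\to0\qquad\text{for all }(\ell,\ell')\ne(0,0).$$

Weight the law of $(Y_A,Y_B)$ by $(1+g)/2$. Along any subsequence on which $\mathbb Eg\to a$, the moments of this measure converge to those of $(1+a)/2$ times the limiting product law. That law has a finite moment generating function near zero, so it is determined by its moments. The weighted measures therefore converge weakly. This proves the claim along the subsequence, and hence along the full sequence. Taking $h(y,y')=\operatorname{sign}(y-y')$ gives the statement about comparisons. ∎

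**Proof of Corollary 2.** Let $\widetilde Y$ be $2^n$ times the estimate. Success means $Y\in[\widetilde Y/\kappa,\kappa\widetilde Y]$. Let $p_\kappa$ be the maximum in the statement, and fix $\delta>0$.

Partition $(0,\infty)$ into finitely many intervals $I$ such that each set $I^\kappa=\bigcup_{x\in I}[x/\kappa,\kappa x]$ has exponential probability at most $p_\kappa+\delta$. Apply Theorem 2 with $g=\mathbf 1\{\widetilde Y\in I\}$ and $h=\mathbf 1\{Y_A\in I^\kappa\}$. Summing over $I$ bounds the success probability by $p_\kappa+\delta+o(1)$. Since $\delta$ is arbitrary, the result follows. ∎
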